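# A SHORT PROOF OF THE ERROR BOUND FOR SOCIAL NETWORK ENHANCED MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The MCNet estimator of Wang, Shen, and Jiang completes a rating matrix with the help of a social network. We give a short, self-contained proof of its main error bound. The proof uses two spectral inequalities and a second-moment calculation, and needs no error bound for the latent positions or the regression coefficients. It shows that the prescribed nuclear norm penalty makes the low-rank estimate zero with probability tending to one. It also shows that the original statement omits a ridge bias, and is therefore false for some admissible penalties. With the assumptions on the estimated observation probabilities read uniformly over the entries, we prove the corrected bound over the entire original range of penalties. We further prove that the original bound holds if and only if it dominates the omitted term.

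*Key words and phrases:* Inverse probability weighting, matrix completion, random dot product graph, ridge regression, social network.

## 1. Introduction

A recommendation platform sees only a small share of the ratings that its users could give, and must predict the others. It often also knows which users are friends. Because friends tend to have similar tastes, the network can improve the predictions.

Nuclear norm penalization is a standard way to complete a matrix. Mazumder, Hastie, and Tibshirani (2010) studied its computation, and Koltchinskii, Lounici, and Tsybakov (2011) its statistical error. For observed user covariates, Mao, Chen, and Wong (2019) split the target into a regression component and an orthogonal low-rank component. Agarwal, Choi, and Yuan (2026) treated covariates on both sides, and pointed out that soft thresholding estimates an absent component by exactly zero.

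Wang, Shen, and Jiang (2023), henceforth WSJ, introduced MCNet, in which the covariates are a spectral embedding of the network. Their main result, Theorem 3.2, bounds the mean squared error of the completed matrix. They first bound the error of the embedding after an orthogonal alignment, drawing on Tang et al. (2017) and Athreya et al. (2018). They then bound, in turn, the aligned regression coefficients, the fitted regression component, and the low-rank component. We know of no other proof. Our numbering and description follow the main text of their preprint; we have not seen its supplement.

Regression on estimated eigenvectors can also be analyzed through projections, without alignment. Le and Li (2020) did so for network data. Agarwal et al. (2019) and Bing et al. (2020) gave related analyses of principal component regression. We adopt this viewpoint. Our two spectral inequalities are ridge versions of the argument of Davis and Kahan (1970) and of the usual bound for a truncated singular value decomposition (see Achlioptas and McSherry (2007)). We prove both directly.

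This note makes three contributions. (1) We replace the four intermediate results of WSJ by two elementary lemmas about the hat matrix and the weighted data. (2) We show that the low-rank estimate needs no error analysis, because the assumed threshold exceeds the Frobenius norm of the whole weighted data matrix. (3) We identify a missing term in the original bound, and determine exactly when it can be dropped.

Section 2 recalls the model and the estimator. Section 3 states the results, Section 4 gives two counterexamples, and Section 5 concludes. The proofs appear in full in the Supplementary Material at the end.

## 2. Methodology

### 2.1 Notation

The operator, Frobenius, nuclear, and entrywise maximum norms are written $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_{\max}$. The symbol $\circ$ is the entrywise product. For $n_1\times n_2$ matrices, put $d(A,A')=\|A-A'\|_F/\sqrt{n_1n_2}$. Limits are taken as $n_1\to\infty$, and $n_2$ may depend on $n_1$ in any way.

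### 2.2 The MCNet Model

The latent positions of the users are the rows $X_{i\cdot}$ of a nonrandom matrix $X\in\mathbb R^{n_1\times d}$, with $d$ fixed. The network is a random dot product graph. That is, $\Pi=XX^{\mathrm T}$ has entries in $[0,1]$, and the adjacency matrix $M$ is symmetric, with zero diagonal and independent entries $M_{ik}\sim\mathrm{Bernoulli}(\Pi_{ik})$ for $i<k$. In particular, $\|X_{i\cdot}\|_2\le1$. Write $\delta(\Pi)=\max_i\sum_k\Pi_{ik}$.

Let $P$ be the orthogonal projection onto the column space of $X$, and let $P^\perp=I-P$. The $n_1\times n_2$ rating matrix is
$$Y=A_0+\epsilon,\qquad A_0=X\beta_0+B_0,\qquad PB_0=0 .$$
The rating $Y_{ij}$ is observed when the indicator $W_{ij}$ equals one, which has probability $\theta_{ij}$.

### 2.3 MCNet Estimation

Given estimates $\hat\theta_{ij}>0$, set $\hat\Omega=(\hat\theta_{ij}^{-1})$ and $Z=W\circ\hat\Omega\circ Y$. Take a spectral decomposition $M=\sum_i\mu_iu_iu_i^{\mathrm T}$ with $|\mu_1|\ge|\mu_2|\ge\cdots$. The embedding $\hat X$ has columns $|\mu_i|^{1/2}u_i$, $i\le d$. For tuning parameters $\lambda_1,\lambda_2\ge0$ and $\alpha\in(0,1]$, put
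$$\rho=n_1n_2\lambda_1,\qquad \tau=n_1n_2\lambda_2\alpha/2,\qquad \gamma=n_1n_2\lambda_2(1-\alpha).$$

The MCNet estimator is $\hat A=\hat X\hat\beta+\hat B$, where $\hat\beta=(\hat X^{\mathrm T}\hat X+\rho I)^{-1}\hat X^{\mathrm T}Z$. To form $\hat B$, let $T$ be the projection of $Z$ onto the orthogonal complement of the columns of $\hat X$, and replace each singular value $\sigma$ of $T$ by $(\sigma-\tau)_+/(1+\gamma)$. Thus
$$\hat A=HZ+\hat B,\qquad H=\sum_{i\le d}\frac{|\mu_i|}{|\mu_i|+\rho}\,u_iu_i^{\mathrm T}.\tag{2.1}$$
The eigenvalues of the hat matrix $H$ lie in $[0,1]$.

## 3. Main Results

Fix any positive constants $c$, $c_Y$, and $a_2$. Theorem 3.2 of WSJ concerns the penalties
$$\lambda_1=o(n_2^{-1}),\qquad \lambda_2\ge\frac{2c_Y\log^c(n_1)\theta_L^{-1}+a_2}{\alpha\sqrt{n_1n_2}}+\frac{2\|B_0\|_2}{n_1n_2\alpha},\tag{3.1}$$
where $\theta_L$ is a lower bound for the $\theta_{ij}$. It asserts that, under their Conditions (C1)–(C5), $d^2(\hat A,A_0)=O_p(R)$ with
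$$R=\max\left\{\frac{\log^{2c}(n_1)\delta(\Pi)}{n_1^2\theta_L^2},\ \frac{\delta^2(\Pi)}{n_1^3},\ \frac{\|\beta_0\|_F^2}{n_1^{1/2}n_2},\ \lambda_2\alpha\|B_0\|_*,\ \lambda_2(1-\alpha)\|B_0\|_F^2\right\}.$$
We need only the following parts of their assumptions.

**(A1)** The $\epsilon_{ij}$ are independent with mean zero, and $E\|Y\|_F^2=O(n_1n_2)$.

**(A2)** The $W_{ij}$ are independent of one another and of $\epsilon$, and $\theta_{ij}\ge\theta_L>0$. The bound $\theta_L$ may tend to zero at any rate.

**(A3)** $\max_{i,j}|\hat\theta_{ij}-\theta_{ij}|=O_p(\ell n_1^{-1/2})$ for some sequence $1\le\ell\le\log^c(n_1)$, and $\|\hat\Omega\|_{\max}=O_p(\theta_L^{-1})$.

**(A4)** The smallest eigenvalue $s$ of $X^{\mathrm T}X$ satisfies $s\ge c_1n_1$ for a constant $c_1>0$ and all large $n_1$.

Conditions (C1) and (C2) give $E\epsilon_{ij}^2\le c_\sigma^2$ and $\|A_0\|_F^2\le a_2^2n_1n_2$, and hence (A1). Condition (A2) comes from (C3) and (C4)(a), and (A4) from (C5)(b).

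Condition (A3), with $\ell=1$, follows from (C4)(b) and the entrywise consistency of $\hat\Omega$ required in Section 2.3 of WSJ. We read these requirements as uniform in $(i,j)$. Section 4.2 shows that the bound fails without uniformity. The second half of (A3) follows from the first whenever $\ell=o(\sqrt{n_1}\theta_L)$. The factor $\ell$ leaves room for the logarithm that a maximum over many entries may cost.

The first lemma says that $H$ nearly annihilates vectors orthogonal to $X$, and nearly fixes $X$.

**Lemma 3.1.** *Under (A4),*
$$\|HP^\perp\|_2=O_p(n_1^{-1/2}),\qquad \|(I-H)X\|_2=O_p(1+\rho n_1^{-1/2}).$$

The second lemma controls the weighted data along the true latent positions. It does not involve the observed network.

**Lemma 3.2.** *Under (A1)–(A3),* $\|X^{\mathrm T}(Z-A_0)\|_F=O_p(\ell\sqrt{n_1n_2}/\theta_L)$.

Define
$$b=n_2\lambda_1^2\|\beta_0\|_F^2 .$$

**Theorem 3.1.** *Suppose that (A1)–(A4) and (3.1) hold. Then $\Pr(\hat B=0)\to1$, and*
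$$d^2(\hat A,A_0)=O_p\left(\frac{\ell^2}{n_1\theta_L^2}+\frac{\|B_0\|_F^2}{n_1n_2}+b\right)=O_p(R+b).\tag{3.2}$$
*Moreover, $d^2(\hat A,A_0)=O_p(R)$ if and only if $b=O(R)$. In particular, this holds when $\lambda_1=O(n_1^{-1/4}n_2^{-1})$.*

Under these conditions, the theorem therefore gives the conclusion of WSJ in every case in which that conclusion is true. The first bound in (3.2) can also be sharper. For example, take $\ell=1$, $B_0=0$, $\|\beta_0\|_F^2\asymp n_2$, a fixed $\theta_L$, and $\lambda_1=O(n_1^{-1/2}n_2^{-1})$. The bound is then $O_p(n_1^{-1})$, whereas $R\asymp n_1^{-1/2}$.

The term $b$ is the familiar squared bias of ridge regression (Hoerl and Kennard (1970)). To our recollection, the bound of Mao, Chen, and Wong (2019) for observed covariates contains a term of this kind.

**Remark 1.** The lemmas also cover penalties smaller than those in (3.1), for which $\hat B$ need not vanish. Suppose only that $\tau\ge\|T-B_0\|_2$ with probability tending to one. The matrix $\hat B$ minimizes $\|B-T\|_F^2+2\tau\|B\|_*+\gamma\|B\|_F^2$ over all $B$ (Cai, Candès, and Shen (2010), after completing the square). Comparing it with $B_0$, as in Koltchinskii, Lounici, and Tsybakov (2011), gives
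$$\begin{aligned}\|\hat B-B_0\|_F^2&\le2\tau\|\hat B-B_0\|_*+2\tau(\|B_0\|_*-\|\hat B\|_*)+\gamma\|B_0\|_F^2\\&\le4\tau\|B_0\|_*+\gamma\|B_0\|_F^2\le 3n_1n_2R .\end{aligned}$$
Replacing $-B_0$ by $\hat B-B_0$ in (S.2) below again yields $d^2(\hat A,A_0)=O_p(R+b)$. Theorem 3.1 does not use this remark.

## 4. Counterexamples

Both examples can be checked without Theorem 3.1. Let $n_1=n_2=n$ and $d=1$, write $\mathbf 1$ for the vector of ones, and take
$$X=\mathbf 1,\qquad\beta_0=\mathbf 1^{\mathrm T},\qquad B_0=\epsilon=0,\qquad\theta_{ij}=\theta_L=1/2 .$$
Let $\lambda_2$ satisfy (3.1). Then $R=n^{-1/2}$ for large $n$. The network is complete, so $H=h\mathbf 1\mathbf 1^{\mathrm T}/n$ with $h=(n-1)/(n-1+\rho)$.

Suppose that $\hat\theta_{ij}=\hat\theta_j\ge1/4$. For large $n$ we have $\|Z\|_F\le4n<\tau$. Hence $\hat B=0$ and $\hat A_{ij}=h\bar W_j/\hat\theta_j$, where $\bar W_j$ is the mean of the $j$th column of $W$. Since $E(\bar W_j-1/2)^2=1/(4n)$,
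$$d(\hat A,A_0)=\Big\{\frac1n\sum_j\Big(\frac h{2\hat\theta_j}-1\Big)^2\Big\}^{1/2}+O_p(n^{-1/2}).\tag{4.1}$$

### 4.1 Necessity of the Ridge Term

Take $\hat\theta_j=1/2$ and $\lambda_1=n^{-9/8}$. Every hypothesis of Theorem 3.2 of WSJ holds. However, $1-h\sim n^{-1/8}$, so (4.1) gives $d^2(\hat A,A_0)=n^{-1/4}\{1+o_p(1)\}$. This is not $O_p(R)$.

### 4.2 Necessity of Uniformity

Take $\lambda_1=n^{-2}$, so that $h=1-1/n$ and $b=n^{-2}$. Choose $\lceil n^{3/4}\rceil$ columns uniformly at random, independently of the data. Set $\hat\theta_j=1/4$ on these columns and $\hat\theta_j=1/2$ on the others. Each $\hat\theta_{ij}$ equals $\theta_{ij}$ with probability tending to one, so the requirements of WSJ hold for each entry separately. Yet (4.1) again gives $d^2(\hat A,A_0)=n^{-1/4}\{1+o_p(1)\}$, which is not even $O_p(R+b)$.

## 5. Conclusion

The error bound for MCNet follows from two properties of its hat matrix and from second moments of the ratings. The argument needs no higher moments of the noise and no entrywise bounds on $A_0$ or $\beta_0$. It also allows both $\hat\Omega$ and the network to depend on the ratings.

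The proof shows that the penalties in (3.1) discard $B_0$ altogether. This does not affect the numerical results of WSJ, whose penalties were tuned empirically. A guarantee that MCNet recovers $B_0$ requires a smaller $\lambda_2$, and Remark 1 reduces that question to bounding $\|T-B_0\|_2$.

## Supplementary Material

Besides the Markov and Cauchy–Schwarz inequalities, we use three textbook facts.

* *Hoeffding's (1963) inequality.* If $S$ is a sum of independent variables lying in intervals of lengths $r_k$, then $\Pr(|S-ES|>t)\le2\exp(-2t^2/\sum_kr_k^2)$.
* *Nets* (Vershynin (2012), Lemmas 5.2 and 5.4). There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb R^n$ such that $\|G\|_2\le2\max_{v\in\mathcal N}|v^{\mathrm T}Gv|$ for every symmetric $G$.
* *Weyl's inequality.* The $k$th singular values of $G$ and $G'$ differ by at most $\|G-G'\|_2$.

### S1. Proof of Lemma 3.1

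Put $\nu=\|M-\Pi\|_2$. For a unit vector $v$, the sum $v^{\mathrm T}Mv=\sum_{i<k}2v_iv_kM_{ik}$ has independent terms, and $\sum_{i<k}4v_i^2v_k^2\le2$. It therefore deviates from its mean by more than $2\sqrt{n_1}$ with probability at most $2e^{-4n_1}$. A union bound over $\mathcal N$ gives $\|M-EM\|_2\le4\sqrt{n_1}$ with probability tending to one. The matrix $\Pi-EM$ is diagonal with entries in $[0,1]$, so $\nu=O_p(\sqrt{n_1})$.

The matrix $\Pi$ has rank $d$, and its $d$th singular value is $s$. By Weyl's inequality,
$$|\mu_d|\ge s-\nu,\qquad|\mu_{d+1}|\le\nu .$$
We work on the event $\nu\le s/2$, whose probability tends to one by (A4).

By (2.1), $\|Hv\|_2\le\|Mv\|_2/|\mu_d|$ for every $v$. Since $MP^\perp=(M-\Pi)P^\perp$,
$$\|HP^\perp\|_2\le\nu/(s-\nu)=O_p(n_1^{-1/2}).$$

The eigenvalues of $(I-H)M$ are $\rho\mu_i/(|\mu_i|+\rho)$ for $i\le d$, and $\mu_i$ for $i>d$. Hence $\|(I-H)M\|_2\le\rho+\nu$, and so $\|(I-H)\Pi\|_2\le\rho+2\nu$. Since $X=\Pi X(X^{\mathrm T}X)^{-1}$ and $\|X(X^{\mathrm T}X)^{-1}\|_2=s^{-1/2}$,
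$$\|(I-H)X\|_2\le(\rho+2\nu)/\sqrt s=O_p(1+\rho n_1^{-1/2}).\qquad\square$$

### S2. Proof of Lemma 3.2

Let $Z_0$ have entries $W_{ij}Y_{ij}/\theta_{ij}$. They are independent, and $EZ_0=A_0$. Thus
$$E\|X^{\mathrm T}(Z_0-A_0)\|_F^2=\sum_{i,j}\|X_{i\cdot}\|_2^2\operatorname{Var}(Z_{0,ij})\le E\|Y\|_F^2/\theta_L=O(n_1n_2/\theta_L).\tag{S.1}$$

To compare $Z$ with $Z_0$, note that
$$(1+\sqrt{n_1}\,\theta_{ij})\left|\frac1{\hat\theta_{ij}}-\frac1{\theta_{ij}}\right|\le\frac1{\hat\theta_{ij}}+\frac1{\theta_{ij}}+\frac{\sqrt{n_1}\,|\hat\theta_{ij}-\theta_{ij}|}{\hat\theta_{ij}} .$$
By (A3), the maximum $\kappa$ of the left side over $(i,j)$ is $O_p(\ell/\theta_L)$. We have $|Z_{ij}-Z_{0,ij}|\le\kappa V_{ij}$, where
$$V_{ij}=\frac{W_{ij}|Y_{ij}|}{1+\sqrt{n_1}\,\theta_{ij}} .$$
The $V_{ij}$ are independent, with $EV_{ij}\le n_1^{-1/2}E|Y_{ij}|$ and $\operatorname{Var}(V_{ij})\le EY_{ij}^2$. By Cauchy–Schwarz, $E(\sum_iV_{ij})^2\le2\sum_iEY_{ij}^2$. Because $\|X_{i\cdot}\|_2\le1$, the triangle inequality and Markov's inequality give
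$$\|X^{\mathrm T}(Z-Z_0)\|_F^2\le\kappa^2\sum_j\Big(\sum_iV_{ij}\Big)^2=O_p(\ell^2n_1n_2/\theta_L^2).$$
Together with (S.1), this proves the lemma. $\square$

### S3. Proof of Theorem 3.1

*The low-rank estimate vanishes.* By (A1) and (A3),
$$\|T\|_2\le\|Z\|_F\le\|\hat\Omega\|_{\max}\|Y\|_F=O_p(\sqrt{n_1n_2}/\theta_L).$$
By (3.1), $\tau\ge c_Y\log^c(n_1)\sqrt{n_1n_2}/\theta_L$. Hence $\hat B=0$ with probability tending to one. On this event, since $PA_0=X\beta_0$,
$$\hat A-A_0=\Delta-(I-H)X\beta_0,\qquad\Delta=HP^\perp Z+HP(Z-A_0)-B_0.\tag{S.2}$$

*The upper bound.* Writing $P=X(X^{\mathrm T}X)^{-1}X^{\mathrm T}$ and applying the two lemmas,
$$\begin{aligned}\|\Delta\|_F&\le\|HP^\perp\|_2\|Z\|_F+s^{-1/2}\|X^{\mathrm T}(Z-A_0)\|_F+\|B_0\|_F\\&=O_p(\ell\sqrt{n_2}/\theta_L)+\|B_0\|_F .\end{aligned}$$
Next, $s\|\beta_0\|_F^2\le\|PA_0\|_F^2\le E\|Y\|_F^2$, so $\|\beta_0\|_F^2=O(n_2)$. By Lemma 3.1,
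$$\frac{\|(I-H)X\beta_0\|_F^2}{n_1n_2}=O_p\left\{\Big(1+\frac{\rho^2}{n_1}\Big)\frac{\|\beta_0\|_F^2}{n_1n_2}\right\}=O_p(n_1^{-1}+b).$$
This proves the first bound in (3.2).

The largest row sum of $\Pi$ bounds its eigenvalues, so $\delta(\Pi)\ge s\ge c_1n_1$. Thus $\ell^2/(n_1\theta_L^2)=O(R)$. Also, $\tau\ge\|B_0\|_2$ by (3.1), so
$$\|B_0\|_F^2\le\|B_0\|_2\|B_0\|_*\le\tau\|B_0\|_*\le n_1n_2R .$$
This proves the second bound in (3.2), and shows that $\|\Delta\|_F^2=O_p(n_1n_2R)$.

*The equivalence.* If $b=O(R)$, then (3.2) gives $d^2(\hat A,A_0)=O_p(R)$.

For the converse, $|\mu_i|\le n_1$, so every eigenvalue of $I-H$ is at least $\rho/(n_1+\rho)$. By (3.1), $\rho\le n_1$ for large $n_1$, and then
$$\frac{\|(I-H)X\beta_0\|_F^2}{n_1n_2}\ge\frac{\rho^2}{4n_1^2}\cdot\frac{s\|\beta_0\|_F^2}{n_1n_2}\ge\frac{c_1b}4 .$$
If $d^2(\hat A,A_0)=O_p(R)$, the left side is $O_p(R)$ by (S.2). Since $b$ and $R$ are nonrandom, $b=O(R)$.

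Finally, if $\lambda_1=O(n_1^{-1/4}n_2^{-1})$, then $b$ is at most a constant multiple of the third term in $R$. $\square$
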